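# Recovery of Two Latent Blocks from Iterated Degrees: The Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Snijders and Nowicki showed that the two latent blocks of a dense stochastic blockmodel can be read off from the vertex degrees if their expected degrees differ. We remove this condition by working in rounds, each of which reveals the degree of every vertex into one adaptively chosen set, and we determine how many rounds are needed. The block probabilities are fixed. The edge probabilities are fixed positive multiples, not all equal, of $d/n$, where $n$ is the number of vertices and $d$ the mean degree.

Suppose that the expected degrees of the blocks coincide. If $d=n^{\alpha+o(1)}$, with $0<\alpha<1$ and $1/\alpha$ not an integer, then exactly $\lceil 1/\alpha\rceil$ rounds are necessary and sufficient. If $d=n^{o(1)}$ and the model is strictly above the threshold for recovery from the whole graph, the number is $(1+o(1))\log n/\log d$. The procedures do not use the model parameters. The lower bound holds for all adaptive procedures, whatever their computing time.

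**Keywords:** Adaptive queries; Colored graph; Exact recovery; Largest gap; Stochastic blockmodel.

## 1. Introduction

In a stochastic blockmodel (Holland, Laskey, and Leinhardt 1983), every vertex has a color, and the colors of two vertices determine the probability that they are adjacent. Snijders and Nowicki (1997, Theorem 1) proved that two unobserved colors can be recovered by cutting the ordered degrees at their largest gap. They assumed fixed edge probabilities and unequal expected degrees, the latter being their condition (10). For equal expected degrees they gave a second procedure, based on the numbers of common neighbors of all pairs of vertices. Channarond, Daudin, and Robin (2012) extended the largest gap rule to more blocks and to parameters varying with $n$, again for well separated expected degrees.

When the whole graph may be used, the limits of recovery are known. Abbe, Bandeira, and Hall (2016) and Mossel, Neeman, and Sly (2016) found the threshold for two symmetric blocks, which lies at degrees of order $\log n$. Abbe and Sandon (2015a, 2015b) found it for general blockmodels and attained it without knowing the parameters. Wang, Zhou, and So (2020) attained it in the symmetric case with $O(\log n/\log\log n)$ multiplications of the adjacency matrix by a vector.

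The attraction of the largest gap rule is that it needs only one count from each vertex. Counts of neighbors in given groups are known as aggregated relational data. Recovery from them was studied by Davison and Ward (2026) and in the preprint *Information-Theoretic Lower Bounds for Community Detection from Aggregated Relational Data* (2026). Lower bounds are harder to obtain when each group may be chosen after seeing the earlier counts. Simchowitz, El Alaoui, and Recht (2018) proved bounds of this kind for products of vectors with a spiked Gaussian matrix. Their argument uses the rotational invariance of Gaussian noise, which a random graph lacks.

This paper determines how many adaptively chosen counts per vertex are needed for two blocks whose edge probabilities have fixed ratios. Section 3 gives an iterated largest gap rule which, for fixed parameters, dispenses with condition (10) at the cost of a second count. Section 4 shows that counts suffice in sparse graphs with positive edge probabilities strictly above the Abbe–Sandon threshold. Section 5 contains the main result, a matching lower bound for blocks with equal expected degrees. We know of no earlier result giving the optimal number of adaptive rounds, or its leading constant, in a blockmodel. The proofs are collected in the Appendix.

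## 2. Notation for Blocks and Degrees

The vertex set is $V=\{1,\dots,n\}$. The colors $X_i\in\{1,2\}$ are independent, with fixed positive probabilities $\theta_1,\theta_2$. Given the colors, the edge indicators $Y_{ij}=Y_{ji}$, $i<j$, are independent with probabilities $\eta_{X_iX_j}$, and $Y_{ii}=0$. Throughout,

$$\eta_{kl}=\rho\,q_{kl},\qquad \sum_{k,l}\theta_k\theta_lq_{kl}=1,\qquad d=n\rho,\qquad \liminf_{n\to\infty} d/\log n>0 .$$

The numbers $q_{11},q_{12}=q_{21},q_{22}$ are fixed, nonnegative, and not all equal. The density $\rho$ may depend on $n$. Constant $\rho$ is the setting of Snijders and Nowicki.

Call the model *regular* if $\sum_l\theta_lq_{1l}=\sum_l\theta_lq_{2l}$, and *irregular* otherwise. The irregular models are those satisfying condition (10) of Snijders and Nowicki or its reverse.

Define the scores $s_1=-\sqrt{\theta_2/\theta_1}$ and $s_2=\sqrt{\theta_1/\theta_2}$, and put $\sigma_i=s_{X_i}$ and $\sigma(S)=\sum_{i\in S}\sigma_i$. The $\sigma_i$ have mean 0 and variance 1. A regular model has $q_{kl}=1+\gamma s_ks_l$ for some $\gamma\ne0$.

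The *degree of $i$ into $S$* is $D_i(S)=\sum_{j\in S}Y_{ij}$. With $\xi_{ij}=Y_{ij}-\eta_{X_iX_j}$, a regular model satisfies

$$D_i(S)=\rho|S|+\gamma\rho\,\sigma(S)\,\sigma_i+\sum_{j\in S}\xi_{ij}. \tag{1}$$

**Definition 1.** *In each round, a* degree procedure *chooses a set $S\subseteq V$ and observes $(D_i(S))_{i\in V}$. The choice may be random and may depend on all earlier observations. Finally the procedure outputs a set $F\subseteq V$. It* recovers the colors *if the probability that $F$ is one of the two blocks tends to 1.*

The original largest gap rule has one round, with $S=V$.

## 3. Recovery of Colors in a Fixed Number of Rounds

Fix $t\ge2$ and divide $V$ into sets $V_1,\dots,V_t$ whose sizes differ by at most one. Start with $S_1=V_1$. Round $u$ is as follows.

1. Observe $D_i=D_i(S_u)$ for all $i$ and order these values. If $u=t$, or if the largest gap between consecutive values exceeds $(\max_iD_i)^{1/2}\log n$, output the vertices above the largest gap and stop.
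2. Otherwise let $a$ and $b$ be the minimum and maximum of $D_j$ over $j\in V_{u+1}$. Put each $j\in V_{u+1}$ into $S_{u+1}$, independently, with probability
$$p_j=\frac12+\frac{D_j-a}{2\,(b-a+\sqrt{b\log n}\,)} .$$

Here and below, $0/0=0$.

**Theorem 1.** *If $t\ge2$ is fixed and $(d/\log n)^t/n\to\infty$, this procedure recovers the colors. In an irregular model it stops after one round with probability tending to 1.*

**Remarks.**

1. For constant $\rho$ one may take $t=2$. Thus two counts per vertex suffice for all fixed $\eta_{11},\eta_{12},\eta_{22}\in[0,1]$ that are not all equal.
2. By chance, $V_1$ has a small excess of one color, and every round magnifies this excess. Amplifying a random imbalance is an idea used by Condon and Karp (2001).

## 4. Recovery of Colors in Sparse Graphs

Let all $q_{kl}$ be positive, and define

$$J=\max_{0\le z\le1}\sum_l\theta_l\left(zq_{1l}+(1-z)q_{2l}-q_{1l}^zq_{2l}^{1-z}\right).$$

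Abbe and Sandon (2015a) proved that if $d/\log n$ is a constant smaller than $1/J$, then the colors cannot be recovered even from the whole graph. We therefore assume

$$\liminf_{n\to\infty}\; dJ/\log n>1. \tag{2}$$

The procedure has three stages.

*Preparation.* Observe the ordinary degrees. Let $\hat d$ be the largest power of 2 not exceeding their mean. Put

$$r=\lceil(\log\hat d)^{1/2}\rceil,\quad m=\lceil n/\hat d\rceil,\quad t_1=\left\lceil\frac{\log n}{\log(\hat d/r^2)}\right\rceil,\quad t_2=\left\lceil\frac{t_1}{\sqrt{\log r}}\right\rceil+1,$$

and let $W=\{1,\dots,\lceil n/r\rceil\}$. If the empirical variance of the degrees exceeds $\hat d^{3/2}$, put $S^*=W$ and omit the next stage.

*Growth.* An *$h$-step* replaces the current set $S$ as follows. Observe the degrees into $S$. Let $Z$ consist of the vertices $i\in W$ with $D_i(S)\ge h$ that have not yet belonged to a current set. The new current set is $Z$ if $|Z|\le m$, and a uniformly chosen subset of $Z$ of size $m$ otherwise.

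Start from $S=\{1\}$. Take 1-steps until the size is $m$, but at most $t_1$ of them. Then take $t_2$ steps with $h=r$. Finally take one more 1-step, and let $S^*$ be its entire set $Z$.

*Classification.* Split $V\setminus W$ into $F_1,F_2$ according to whether $D_i(S^*)$ exceeds its average over $V\setminus W$. Observe the degrees into $F_1$ and $F_2$, and let $\hat\mu_{kl}$ be the average of $D_i(F_l)$ over $i\in F_k$. Give each $i\notin W$ the color $k$ maximizing

$$\sum_l\left(D_i(F_l)\log\hat\mu_{kl}-\hat\mu_{kl}\right). \tag{3}$$

Replace $F_1,F_2$ by the resulting classes, observe the degrees into them, and color the vertices of $W$ by (3), keeping the same $\hat\mu_{kl}$. If any operation is undefined, stop with an arbitrary output.

**Theorem 2.** *Suppose that all $q_{kl}>0$, that $d=n^{o(1)}$, and that (2) holds. Then this procedure recovers the colors. With probability tending to 1, it uses six rounds in an irregular model and at most $(1+o(1))\log n/\log d$ rounds in a regular model.*

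**Remark.** The 1-steps explore spheres around a vertex, as in Massoulié (2014) and Abbe and Sandon (2015a). Rule (3) is the degree profiling test of the latter paper. Each 1-step may lose a constant factor in the relative excess of a color. The $r$-steps repair this loss in a number of rounds of smaller order.

## 5. The Necessary Number of Rounds

**Theorem 3.** *For a regular model there is a constant $C_0$ with the following property. If $t=t_n\ge1$ satisfies*

$$(C_0d)^t\log n=o(n),$$

*then the output of every degree procedure with at most $t$ rounds satisfies $\sigma(F)/n\to0$ in probability.*

*This remains true if the procedure knows the parameters and, in each round after the first, may observe the degrees into all parts of a partition of $V$ into at most $\sqrt d$ sets.*

**Remarks.**

1. The conclusion says that $F$ contains $\theta_2|F|+o(n)$ vertices of color 2, as would a set chosen without looking at the graph. In particular, the probability that $F$ is a block tends to 0.
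2. At the cost of one extra initial round, the theorem covers weighted degrees $\sum_jY_{ij}v_j$ whose weights take at most $\sqrt d$ values. Some restriction is necessary, because the weights $v_j=2^j$ reveal the graph.

**Corollary.** *In a regular model with all $q_{kl}>0$, the least number of rounds in which a degree procedure can recover the colors is*

1. *$\lceil1/\alpha\rceil$, if $d=n^{\alpha+o(1)}$, $0<\alpha<1$, and $1/\alpha$ is not an integer;*
2. *$(1+o(1))\log n/\log d$, if $d=n^{o(1)}$ and (2) holds;*
3. *two, if the $\eta_{kl}$ are fixed numbers in $(0,1)$.*

## 6. Example: Two Equally Likely Colors

Take $\theta_1=\theta_2=1/2$, $q_{11}=q_{22}=1.6$, and $q_{12}=0.4$. The model is regular, and $J=1/5$. The Corollary gives the following values.

| Mean degree $d$ | Least number of rounds |
|---|---|
| $n/2$ | 2 |
| $n^{0.6}$ | 2 |
| $n^{0.4}$ | 3 |
| $n^{0.3}$ | 4 |
| $6\log n$ | $(1+o(1))\log n/\log\log n$ |

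If the color probabilities are changed to 0.49 and 0.51, with the same edge probabilities, the model becomes irregular. One round then suffices in the first four cases, and six suffice in the last.

## 7. Discussion

Once degrees may be counted repeatedly, unequal expected degrees are no longer needed for recovery. In sparse graphs satisfying the assumptions of Theorem 2, the condition of Snijders and Nowicki instead separates the models that need a bounded number of rounds from those that need about $\log n/\log d$.

Some cases remain open. For fixed $t\ge2$, the degree at which $t$ rounds begin to suffice in a regular model is located at $n^{1/t}$ only up to logarithmic factors. Theorem 2 does not treat equality in (2), and we do not claim that its six rounds are optimal. Our results also leave aside models with more than two blocks and models in which the ratios of the edge probabilities tend to 1.

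## Appendix

We write "whp" for "with probability tending to 1." Positive constants $c,C$ may change from line to line. They depend on $\theta$, $q$, and a lower bound for $d/\log n$, and in the proof of Theorem 1 also on $t$. The notation $a\asymp b$ means $cb\le a\le Cb$. Put $w=\sqrt{d\log n}$. We use four standard facts.

* **(F1)** By Bernstein's inequality, a sum of independent centered variables bounded by $C$, with total variance at most $Cd$, is $O(w)$ with probability at least $1-n^{-2}$. In particular, all degrees are whp at most $\Delta=Cd$.
* **(F2)** A sum of independent Bernoulli$(p_j)$ variables with mean $\mu$ is within total variation distance $\min(1,1/\mu)\sum p_j^2$ of the Poisson$(\mu)$ law (Barbour and Hall 1984).
* **(F3)** Consider a sum of functions of independent variables, where each variable enters at most two terms. Its variance is at most twice the sum of the variances of the terms (Madiman and Barron 2007).
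* **(F4)** If $p$ is a possible empirical distribution of a sequence of length $N$ on $a$ symbols, then at least $(N+1)^{-a}e^{NH(p)}$ sequences have this distribution, where $H$ denotes entropy (Cover and Thomas 2006, Chapter 11).

### Proof of Theorem 1

Put $g=d/w$. The hypothesis says that $g^t/\sqrt n\to\infty$, so $d\ge n^{1/t}$ for large $n$.

In an irregular model, whp $D_i(V_1)=\rho|V_1|\sum_l\theta_lq_{X_il}+O(w)$ for all $i$. The colors are separated by a gap of order $d$, and the procedure stops correctly in round 1.

Now let the model be regular. Construct all of $S_1,\dots,S_t$, ignoring the stopping rule. Choose $\varepsilon_n\to0$ with $\varepsilon_n\ge1/\log n$ and $\varepsilon_ng^t/\sqrt n\to\infty$. Put $\delta_u=\gamma\rho\,\sigma(S_u)$. We prove by induction that whp

$$|S_u|\asymp n,\qquad \max_i\Big|\sum_{j\in S_u}\xi_{ij}\Big|=O(w),\qquad \frac{|\delta_u|}{w}\ge c\min\Big(\frac{\varepsilon_ng^u}{\sqrt n},\,g\Big). \tag{4}$$

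For $u=1$ this follows from (F1) and the central limit theorem, which gives $|\sigma(V_1)|\ge\varepsilon_n\sqrt n$ whp.

For the induction step, condition on the colors and on the variables used to construct $S_u$. These include no edge indicator with an endpoint in $V_{u+1}$. Put $\mu=\rho|S_u|$ and $R=|\delta_u|+w$. Unmarked sums below run over $j\in V_{u+1}$, and the estimates hold whp.

By (1), $D_j=\mu+\delta_u\sigma_j+O(w)$. Both colors occur in $V_{u+1}$, so $b\asymp d$ and the denominator in $p_j$ has order $R$. Hence

$$p_j=\kappa_0+\kappa_1(D_j-\mu)/R, \tag{5}$$

where the random numbers $\kappa_0=O(1)$ and $\kappa_1\asymp1$ do not depend on $j$. Chebyshev's inequality gives

$$\sum\sigma_j=O(\sqrt{n\log n}),\qquad \sum\sigma_j(D_j-\mu)=\delta_u\sum\sigma_j^2+O(w\sqrt n).$$

It also gives $\sigma(S_{u+1})=\sum\sigma_jp_j+O(\sqrt{n\log n})$. Therefore

$$|\sigma(S_{u+1})|\ge cn\min(|\delta_u|/w,1)-C\sqrt{n\log n}.$$

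The last term is negligible by (4), since $\varepsilon_ng/\sqrt{\log n}\to\infty$. Thus $|\delta_{u+1}|/w\ge cg\min(|\delta_u|/w,1)$, which is the third assertion. The first follows from $p_j\ge1/2$.

For the second assertion, suppose first that $i\notin S_u$. The pairs between $i$ and $V_{u+1}$ were not used to construct $S_{u+1}$, so (F1) applies.

Suppose next that $i\in S_u$. Since $\sum\xi_{ij}^2=O(d)$, applying (F1) to the random selection gives $\sum_{j\in S_{u+1}}\xi_{ij}=\sum\xi_{ij}p_j+O(w)$. Moreover $\sum\xi_{ij}=O(w)$, and

$$\sum\xi_{ij}(D_j-\mu)=\sum\xi_{ij}(D_j-Y_{ij}-\mu)+\sum\xi_{ij}Y_{ij}=O(Rw)+O(d).$$

Here (F1) applies because the coefficients $D_j-Y_{ij}-\mu$ are $O(R)$ and are independent of $(\xi_{ij})_{j\in V_{u+1}}$. As $d/R\le w$, equation (5) gives $\sum\xi_{ij}p_j=O(w)$. A union bound over $i$ completes the induction.

By (1) and (4), in every round the counts of either color lie in an interval of length $O(w)$. A gap that triggers an early stop is much longer than $w$, so it separates the colors. In round $t$ the largest gap separates them, because $|\delta_t|/w\to\infty$. ■

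### Proof of Theorem 2

The mean degree is whp $(1+o(1))d$, so $\hat d$ whp takes one of two deterministic values of order $d$. In a regular model each degree is Binomial$(n-1,\rho)$, and the empirical variance is $O_P(d)$. In an irregular model it is whp at least $cd^2$. It therefore suffices to analyze the appropriate branch with a deterministic $\hat d\asymp d$.

We have $r\to\infty$, $t_1\sim\log n/\log d$, and $t_2=o(t_1)$. This gives the stated numbers of rounds. Condition on colors satisfying $|\sigma(W)|,|\sigma(V)|\le n^{2/3}$, as they do whp.

*One step of the growth stage.* Let the model be regular, and write $\beta(S)=|\sigma(S)|/|S|$. Let $S$ be the current set, $\beta=\beta(S)$, and $U$ the set of unused vertices of $W$. Suppose that

$$|U|\ge|W|/2,\qquad \beta\ge n^{-1/10},\qquad \beta(U)\le\varepsilon\beta, \tag{6}$$

where $\varepsilon$ is a sufficiently small constant. Let either $h=1$, or $h=r$ and $|S|=m$. We claim that the new set $S'$ satisfies

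$$|S'|\ge\min(m,c|S|d/r),\qquad \beta(S')\ge c\min(1,h\beta), \tag{7}$$

except with conditional probability at most $C\beta^{-2}\{1/m+r/(|S|d)\}$.

The pairs between $S$ and $U$ have not yet been used. For a vertex of color $k$ in $U$, the degree into $S$ has mean $\mu_k\asymp\rho|S|\le C$. By (1), $|\log(\mu_2/\mu_1)|\ge c\beta$. Let $G_h(\mu)$ be the probability that a Poisson$(\mu)$ variable is at least $h$. Then

$$e^{-\mu}\frac{\mu^h}{h!}\le G_h(\mu)\le\frac{\mu^h}{h!},\qquad \frac{\mu G_h'(\mu)}{G_h(\mu)}=\frac{he^{-\mu}\mu^h}{h!\,G_h(\mu)}\ge he^{-\mu}.$$

In particular $G_1(\mu_k)\ge c\mu_k$, and $G_r(\mu_k)=d^{-o(1)}$ when $|S|=m$. By (F2), the probability $p_k$ of entering $Z$ equals $G_h(\mu_k)$ up to a relative error at most $n^{-1+o(1)}$. It follows that $|\log(p_2/p_1)|\ge ch\beta$.

For color proportions $\alpha_1,\alpha_2$ we have

$$|\alpha_1s_1+\alpha_2s_2|\asymp\min\Big(1,\Big|\log\frac{\alpha_2\theta_1}{\alpha_1\theta_2}\Big|\Big).$$

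Apply this first to $U$ and then to the expected composition of $Z$. By (6), the result is $|E\sigma(Z)|\ge c\min(1,h\beta)E|Z|$.

For $h=1$ we have $E|Z|\ge c|S|d/r$, and for $h=r$ we have $E|Z|\ge nd^{-o(1)}\ge2m$. Both $|Z|$ and $\sigma(Z)$ have variance at most $CE|Z|$. Chebyshev's inequality, applied to $Z$ and then to its random subset, proves the claim.

*The whole growth stage.* Suppose that (7) has held at all steps so far. During the initial 1-steps the size is multiplied by at least $cd/r\ge\hat d/r^2$ until it reaches $m$. This takes at most $t_1$ steps, during which $\beta\ge c^{t_1+1}=n^{-o(1)}$. An $r$-step multiplies $\beta$ by at least $cr$ if $\beta\le1/r$. Otherwise it produces $\beta\ge c$, and this bound then persists. Since $(cr)^{t_2-1}c^{t_1+1}\to\infty$, the $r$-steps end with $\beta\ge c$.

We check that (6) is maintained. The number of used vertices is at most

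$$(t_1+t_2+1)m=O(n/\log d)=o(|W|).$$

This proves the first condition, and also the third once the $r$-steps have brought $\beta$ above $c$. Before that time $|\sigma(S)|$ at least doubles at each step, except that it may lose a constant factor at the step that first reaches size $m$. Hence $|\sigma(U)|\le n^{2/3}+Cm\beta=o(\beta|W|)$, as required.

The $j$th initial 1-step fails with probability at most $C^j\{(cd/r)^{-j}+1/m\}$. Each later step fails with probability at most $n^{-1+o(1)}$. These bounds sum to $o(1)$. Thus whp $|S^*|\ge cn/r$ and $\beta(S^*)\ge c$.

*Classification.* In either branch, the counts $D_i(S^*)$ for $i\notin W$ are independent given $S^*$. Their two means tend to infinity and have a ratio bounded away from 1. The average count whp lies between these means, at a distance from each comparable to their difference. Chebyshev's and Markov's inequalities show that whp $F_1,F_2$ misclassify only $o(n)$ vertices, after renumbering if necessary.

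The sets $F_l$ are independent of the edges inside $V\setminus W$. Put $\mu_{kl}=d\theta_lq_{kl}$. For $i\notin W$ of color $k$, the counts $D_i(F_1),D_i(F_2)$ are independent Bernoulli sums with means $\mu_{kl}+o(d)$. Also $\hat\mu_{kl}/\mu_{kl}\to1$ in probability. With $k'$ the other color, define

$$\Lambda_i=\sum_l\left\{D_i(F_l)\log(\mu_{k'l}/\mu_{kl})-\mu_{k'l}+\mu_{kl}\right\}.$$

A Bernoulli sum $D$ satisfies $Ey^D\le\exp\{(y-1)ED\}$ for $y>0$. Therefore $\min_{0\le z\le1}Ee^{z\Lambda_i}\le e^{-dJ+o(d)}$. By (2), for a small fixed $\varepsilon'>0$,

$$P(\Lambda_i\ge-\varepsilon'd)\le e^{-d(J-\varepsilon'-o(1))}=o(1/n).$$

Replacing $\mu_{kl}$ by $\hat\mu_{kl}$ changes every $\Lambda_i$ by $o(d)$, because all degrees are $O(d)$. So whp all vertices outside $W$ are colored correctly.

The same tail bound holds for $i\in W$ when $F_1,F_2$ are the true classes in $V\setminus W$, since these sets are fixed by the colors. Whp they are the sets used in the last two rounds. ■

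### Proof of Theorem 3

As in Simchowitz, El Alaoui, and Recht (2018), we use a change of measure to limit the progress made in each round. In place of Gaussian conditioning we rearrange the endpoints of edges, as in the configuration model of Bollobás (1980). Progress is measured by the color composition of the edges between the sets examined so far.

All estimates will be uniform over procedures. We may therefore take the procedure to be deterministic, with exactly $t$ rounds. Let $\mathcal P_u$ be the partition of $V$ generated by the sets chosen in rounds $1,\dots,u$, and call its parts *cells*. Then $\mathcal P_1$ is nonrandom, $|\mathcal P_1|\le2$, and $|\mathcal P_{u+1}|^2\le4d^u$. The table $T_u=(D_i(B))_{i\in V,B\in\mathcal P_u}$ determines the first $u$ observations, and hence $\mathcal P_{u+1}$.

Put $\pi_{kl}=\theta_k\theta_lq_{kl}$. By regularity, both marginals of $\pi$ equal $\theta$. Let $e_{BB'}=\sum_{i\in B}D_i(B')$ count the ordered adjacent pairs in $B\times B'$, and let $\hat\pi_{BB'}$ be the empirical distribution of their pairs of colors. Writing KL for the Kullback–Leibler divergence, define

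$$\Psi_u=\sum_{B,B'\in\mathcal P_u}e_{BB'}\,\mathrm{KL}(\hat\pi_{BB'}\|\pi),\qquad
\Gamma_u=\sum_{A\in\mathcal P_{u+1}}\sum_{B'\in\mathcal P_u}\frac{\big(\sum_{i\in A}\sigma_iD_i(B')\big)^2}{e_{AB'}}.$$

Thus $\Gamma_u$ is a nonnegative quadratic form in $\sigma$, determined by $T_u$, of rank at most $4d^u$. By the Cauchy–Schwarz inequality, its operator norm is at most the maximum degree.

Call a matrix *$u$-admissible* if it is determined by $T_u$ and is positive semidefinite, with norm at most 1 and rank at most $4d^u$. Finally put

$$M_u=L(C_0d)^u\log n,$$

where $C_0\ge1$ and $L\to\infty$ so slowly that $M_t=o(n)$. The constants below do not depend on $C_0$.

**Lemma 1.** *We have $E\Psi_1\le Cd$. For every 1-admissible $Q$, we have $\sigma^{\mathsf T}Q\sigma=O_P(d\log n)$.*

*Proof.* Fix $B,B'\in\mathcal P_1$. Put $\lambda=\rho|B||B'|$ and $e_{kl}=e_{BB'}\hat\pi_{BB'}(k,l)$. Omitting pairs with $\pi_{kl}=0$,

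$$e_{BB'}\mathrm{KL}(\hat\pi_{BB'}\|\pi)\le\sum_{k,l}\Big(e_{kl}\log\frac{e_{kl}}{\lambda\pi_{kl}}-e_{kl}+\lambda\pi_{kl}\Big)\le\sum_{k,l}\frac{(e_{kl}-\lambda\pi_{kl})^2}{\lambda\pi_{kl}}.$$

The variable $e_{kl}$ is a sum of $|B||B'|$ indicators and has mean $\pi_{kl}(\lambda-\rho|B\cap B'|)$. Two indicators have covariance $O(\rho)$ if they involve the same two vertices, $O(\rho^2)$ if they share one vertex, and zero otherwise. Hence $E(e_{kl}-\lambda\pi_{kl})^2\le C\lambda d$, which proves the first assertion.

Define the *type* of a vertex to be its cell together with its row of $T_1$. For a type $\tau$, let $b_\tau$ be the number of its vertices and $a_\tau$ the sum of their scores. Put $\Phi=\sum_\tau a_\tau^2/b_\tau$.

The model is invariant under permutations of the vertices. So, given $T_1$ and all $a_\tau$, the colors are arranged uniformly and independently within the types. The conditional mean of $\sigma$ has squared length $\Phi$, and its conditional covariance matrix has norm at most $C$. The conditional mean of $\sigma^{\mathsf T}Q\sigma$ is therefore at most $\Phi+Cd$. It remains to prove that $\Phi=O_P(d\log n)$.

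Condition on the colors. By (F1), whp all occurring types lie in a set of $O(w^2)$ types determined by the colors. Let $\bar a_\tau,\bar b_\tau$ be the conditional means of $a_\tau,b_\tau$. Using $|a_\tau|\le Cb_\tau$, and distinguishing whether $b_\tau\ge\bar b_\tau/2$, we obtain

$$a_\tau^2/b_\tau\le C\{\bar a_\tau^2+(a_\tau-\bar a_\tau)^2+(b_\tau-\bar b_\tau)^2\}/\bar b_\tau .$$

By (F3), the right side has conditional mean at most $C(1+\bar a_\tau^2/\bar b_\tau)$.

Let a cell $B$ have $n_k$ vertices of color $k$, each with type distribution $f_k$. For the types in $B$,

$$\bar a_\tau=\frac{\sigma(B)}{|B|}\bar b_\tau+(s_2-s_1)\frac{n_1n_2}{|B|}\{f_2(\tau)-f_1(\tau)\}.$$

Since $\bar b_\tau=n_1f_1(\tau)+n_2f_2(\tau)$, summing over these types gives

$$\sum_\tau\frac{\bar a_\tau^2}{\bar b_\tau}\le\frac{2\sigma(B)^2}{|B|}+Cn\sum_\tau\left(\sqrt{f_1(\tau)}-\sqrt{f_2(\tau)}\right)^2. \tag{8}$$

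The last term is absent if $n_1n_2=0$.

By (F2), the degree of a vertex of color $k$ into $B'$ is within $C\rho$, in total variation, of a Poisson variable with mean $\mu_k=\rho(|B'|+\gamma s_k\sigma(B'))$. The squared Hellinger distance between these two Poisson laws is at most $(\sqrt{\mu_1}-\sqrt{\mu_2})^2\le C\rho\,\sigma(B')^2/|B'|$. Degrees into different cells are independent, so the last sum in (8) is at most

$$C\rho\Big(1+\sum_{B'\in\mathcal P_1}\sigma(B')^2/|B'|\Big).$$

As $E\sigma(B')^2=|B'|$, expression (8) has expectation $O(d)$. Thus $\Phi=O_P(w^2+d)$. ■

For $t=1$, apply Lemma 1 with $Q=\mathbf 1_F\mathbf 1_F^{\mathsf T}/n$. This proves the theorem in that case. From now on let $t\ge2$.

*An auxiliary model.* List the $N$ edges in random order, with random orientations. Let $\tilde P$ be a second law for the colors and the list. Under it the colors have their usual distribution, and a list $(i_1,j_1),\dots,(i_N,j_N)$, with loops and repetitions allowed, has conditional probability

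$$\frac{e^{-\nu}}{2^NN!}\prod_{a=1}^N\eta_{X_{i_a}X_{j_a}},\qquad \nu=\frac12\sum_{i,j\in V}\eta_{X_iX_j}=\frac\rho2\left(n^2+\gamma\sigma(V)^2\right). \tag{9}$$

Call the $2N$ positions in the list *slots*, and call the two slots of a pair *partners*. Let $D_i(S)$ count the slots occupied by $i$ whose partner is occupied by a vertex of $S$. Extend the procedure arbitrarily to such observations, keeping the restrictions on its choices. The preceding definitions then apply to every list.

Let $\mathcal G$ be the event that all degrees are at most $\Delta$ and $\sigma(V)^2\le nd$. Then $P(\mathcal G)\to1$. For the list of a simple graph, the ratio of its true probability to (9) is

$$e^\nu\prod_{i<j:\,Y_{ij}=0}(1-\eta_{X_iX_j})\le e^{C\rho N+Cd}.$$

Consequently every event $\mathcal E$ satisfies

$$P(\mathcal G\cap\mathcal E)\le e^{Cd^2}\tilde P(\mathcal G\cap\mathcal E). \tag{10}$$

At round $u$, the *class* of a slot is the pair $(B,B')$ of cells of $\mathcal P_u$ containing its vertex and its partner's vertex. Permuting vertices among slots of one class preserves $T_u$. By induction over the rounds, it also preserves the first $u$ choices and observations. These permutations therefore divide the lists into orbits, on each of which $T_u$ and $\mathcal P_{u+1}$ are constant.

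**Lemma 2.** *If $2\le u\le t$ and $Q$ is $u$-admissible, then for large $n$*

$$\tilde P(\mathcal G,\ \Psi_u\le M_u,\ \sigma^{\mathsf T}Q\sigma>CM_u)\le e^{-M_u}.$$

*Proof.* Fix a coloring $x$ and an orbit $O$. Let $P_0$ be the law (9) with all $q_{kl}=1$. Then

$$\frac{\tilde P(O\mid x)}{P_0(O)}=e^{-\gamma\rho\sigma(V)^2/2}\;\frac1{|O|}\sum_{O}\prod_aq_{x_{i_a}x_{j_a}}. \tag{11}$$

For a uniform list in $O$, the sequence of slot colors is uniform on the set $\mathcal U$ of sequences having the prescribed color proportions $\alpha_{BB'}$ in every class.

Write $q_{kl}=\pi_{kl}/(\theta_k\theta_l)$. The product $\Theta$ of the color probabilities over all slots is constant on $\mathcal U$, and the products of the $\pi_{kl}$ sum to at most 1. By (F4), the average in (11) is thus at most

$$\frac1{|\mathcal U|\Theta}\le(2N+1)^{2|\mathcal P_u|^2}\exp\Big\{\sum_{B,B'}e_{BB'}\mathrm{KL}(\alpha_{BB'}\|\theta)\Big\}.$$

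Taking marginals decreases divergence, so the sum in the exponent is at most $\Psi_u$ for every list in $O$.

If some list in $O$ satisfies $\mathcal G$ and $\Psi_u\le M_u$, it follows that $\tilde P(O\mid x)\le e^{2M_u}P_0(O)$. Here we used $d^2+|\mathcal P_u|^2\log n=o(M_u)$. The probability in the lemma is therefore at most $e^{2M_u}$ times the probability of $\sigma^{\mathsf T}Q\sigma>CM_u$ when the list has law $P_0$ and is independent of the colors.

For fixed $Q$, let $\zeta$ be a standard normal vector. Since the scores are independent, centered, and bounded, a sufficiently small $c$ gives

$$Ee^{c\sigma^{\mathsf T}Q\sigma}=Ee^{\sqrt{2c}\,\zeta^{\mathsf T}Q^{1/2}\sigma}\le Ee^{\zeta^{\mathsf T}Q\zeta/4}\le2^{\operatorname{rank}(Q)/2}\le e^{M_u}.$$

Markov's inequality proves the lemma with $C=4/c$. ■

**Lemma 3.** *For $1\le u<t$ and large $n$,*

$$\tilde P(\mathcal G,\ \Psi_{u+1}>\Psi_u+2\Gamma_u+4dM_u)\le e^{-dM_u}.$$

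*Proof.* We may assume $N>0$. Choose a slot uniformly. Let $K$ be the color of its vertex, $B$ its cell in $\mathcal P_u$, and $A$ its cell in $\mathcal P_{u+1}$. Primes denote the same quantities for the partner. Entropies $H$ and mutual informations $I$ refer to this empirical distribution, which is symmetric in the primed and unprimed variables.

Define

$$\Omega=2N\,H(A\mid K,B,B')-N\,H(A,A'\mid K,K',B,B').$$

The chain rule and the inequality $H(A,A'\mid B,B')\le2H(A\mid B,B')$ give

$$\Psi_{u+1}-\Psi_u=2N\,I(K,K';A,A'\mid B,B')\le4N\,I(K;A\mid B,B')+2\Omega .$$

Let $\alpha_{AB'}$ be the distribution of $K$ given $A,B'$. Then

$$2N\,I(K;A\mid B,B')\le\sum_{A,B'}e_{AB'}\mathrm{KL}(\alpha_{AB'}\|\theta)\le\Gamma_u,$$

because $\mathrm{KL}(\alpha\|\theta)\le\chi^2(\alpha\|\theta)=(\alpha_1s_1+\alpha_2s_2)^2$. Hence

$$\Psi_{u+1}\le\Psi_u+2\Gamma_u+2\Omega. \tag{12}$$

To bound $\Omega$, condition on the coloring, the orbit, and the colors of all slots. By (9), the compatible lists are equally likely. Thus vertices are arranged uniformly among the slots of each class and color, and the empirical distribution of $(A,K,B,B')$ is fixed. Put $p=|\mathcal P_{u+1}|$. By (F4), the sequence of new cells of the slots is uniform on a set of size at least

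$$(2N+1)^{-2p^2}\exp\{2N\,H(A\mid K,B,B')\}.$$

There are at most $(2N+1)^{4p^2}$ empirical distributions of $(A,A',K,K')$. Each is produced by at most $\exp\{N\,H(A,A'\mid K,K',B,B')\}$ sequences. To see this, draw the new cells of the $N$ pairs independently from the corresponding conditional distribution given $(K,K',B,B')$. By symmetry, each sequence in question then has probability $\exp\{-N\,H(A,A'\mid K,K',B,B')\}$.

The conditional probability of $\Omega>z$ is therefore at most $(2N+1)^{6p^2}e^{-z}$. On $\mathcal G$ we have $6p^2\log(2N+1)\le dM_u$. Take $z=2dM_u$ and use (12). ■

*Completion of the proof.* By Lemma 1, whp under $P$ the event $\mathcal G$ holds, $\Psi_1\le M_1$, and $\Gamma_1\le\Delta M_1$.

For $2\le u<t$, apply Lemma 2 to the matrix of $\Gamma_u$ divided by the maximum degree. For $u=t$, apply it to $\mathbf 1_F\mathbf 1_F^{\mathsf T}/n$. Apply Lemma 3 for every $u<t$. By (10), the exceptional events have total $P$-probability at most

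$$2t\exp(Cd^2-Ld^2\log n)\to0,$$

since $t\le\log n$. Outside these events, $\Psi_u\le M_u$ implies

$$\Psi_{u+1}\le M_u+2C\Delta M_u+4dM_u\le M_{u+1},$$

provided that $C_0$ is large enough. By induction $\Psi_t\le M_t$, and hence $\sigma(F)^2/n\le CM_t=o(n)$. ■

### Proof of the Corollary

Part 1 follows from Theorem 1 with $t=\lceil1/\alpha\rceil$ and Theorem 3 with $t=\lfloor1/\alpha\rfloor$. Part 2 follows from Theorems 2 and 3, because $t\le(1-\varepsilon)\log n/\log d$ implies $(C_0d)^t\log n\le n^{1-\varepsilon+o(1)}$.

For part 3, two rounds suffice by Theorem 1. Consider a single round with a fixed set $S$, and let $B$ be the larger of $S$ and $V\setminus S$. For fixed $L$, we have $|\sigma(S)|\le L\sqrt{|S|}$ with probability at least $1-L^{-2}$.

Given such colors, some value of $D_i(S)$ has probability at least $c_L/\sqrt n$ for vertices of either color in $B$. If $|S|$ is below a suitable constant depending on $L$, take the value 0. Otherwise take $\lfloor\rho|S|\rfloor$ and use (1) with the local limit theorem: the point probabilities of a Bernoulli sum with variance $v$ differ from the matching normal density by $O(1/v)$ (see Pitman 1997).

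By (F3), the number of vertices of each color in $B$ with this value tends to infinity in probability. Given the observation and these two numbers, all arrangements of colors on those vertices are equally likely. The probability of recovery is thus at most $L^{-2}+o(1)$, and $L$ is arbitrary. ■
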